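# Sharp worst-case efficiency of finite-point scoring rules on spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic proper scoring rules on spheres that need no normalizing constant, are differentiable in the density, and examine the density and its derivatives only at the observation and at $k$ further points. At any smooth positive density, the largest efficiency that such a rule can guarantee over all smooth models is exactly $(1-2/k)^2$ for $k\ge3$, and zero for $k\le2$. We also construct strictly proper rules, depending only on $k$ and a number $B$, that lose at most $(4B+o(1))/k$ at every smooth positive density bounded by $B$. Among rules whose points do not depend on the density, this is optimal within a factor of four. For such rules, orthogonal invariance excludes any positive guarantee.

*Keywords:* Asymptotic efficiency; Directional statistics; Normalizing constant; Spectral gap

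## 1. Introduction

Let $Z_1,\dots,Z_n$ be independent observations on the unit sphere $\mathbb S^p\subset\mathbb R^{p+1}$, $p\ge1$, with density proportional to $f_\theta$. In the Fisher–Bingham model and many others, $f_\theta$ is easy to evaluate but its integral is not. One can then estimate $\theta$ by minimizing $\sum_iS(Z_i,f_\theta)$, where $S$ is a proper scoring rule that is unchanged when $f_\theta$ is multiplied by a constant.

Hyvärinen (2005) found such a rule on Euclidean space, and Mardia et al. (2016) developed it for directional data. Parry et al. (2012) and Ehm and Gneiting (2012) studied general rules that use derivatives of the density at the observation. Dawid et al. (2012) studied rules on discrete spaces that use its values at neighbouring points. Takasu et al. (2018) gave a class of strictly proper, orthogonally invariant rules on spheres, and reported numerically that some of them improve on the Hyvärinen rule. This raises the question of how close a rule of limited cost can be guaranteed to come to maximum likelihood.

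In this paper, we answer the question when cost is the number $k$ of points, other than the observation, at which the density is examined. Derivatives of every order are free. The *guaranteed efficiency* of a rule at a density $f$ is its smallest asymptotic efficiency over all smooth models through $f$. We consider smooth positive densities and deterministic rules that are proper on all of them, differentiable in the density, and free of the normalizing constant. There are three results.

1. The largest guaranteed efficiency at any given $f$ is $(1-2/k)^2$ for $k\ge3$ and zero for $k\le2$, even if the points are chosen adaptively (Theorems 1 and 3). An optimal rule uses no derivatives.
2. A single sequence of rules has guaranteed efficiency at least $1-(4B+o(1))/k$ at every density bounded by $B$. These rules are strictly proper and give convex losses in exponential families. For nonadaptive rules, the constant $4B$ cannot be reduced below $\max\{4,B\}$ (Theorems 2 and 4).
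3. A nonadaptive orthogonally invariant rule has guaranteed efficiency zero for every $k$. If invariance is required only under some closed transitive group of orthogonal matrices, a positive guarantee is possible on $\mathbb S^3$ and on no other sphere (Theorem 5).

The closest statistical work is as follows. Koehler et al. (2023) bounded the variance of score matching in terms of a Poincaré constant and the smoothness of the model, and showed that smoothness cannot be dropped. Nagai and Yano (2026) associated a Stein operator with each rule in a wide class and characterized exact efficiency in a given model. Our operator $L$ is theirs up to sign. We optimize over all rules of a given cost, with a guarantee over all models. We know of no earlier deterministic finite-point rule on a continuous space that avoids the normalizing constant and was shown to have a positive guarantee.

Our rules are composite conditional likelihoods (Lindsay, 1988). They are deterministic counterparts of conditional and ranking noise-contrastive estimation (Ceylan and Gutmann, 2018; Ma and Collins, 2018). What is new in them is the choice of the points. Randomized methods are not subject to our bounds; see Section 6.

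The proofs use ideas from spectral graph theory. Theorem 1 is a statistical form of the Alon–Boppana bound (Nilli, 1991; see Srivastava and Trevisan, 2018, for weighted graphs). Its use of Chebyshev polynomials follows the diameter estimate of Lubotzky et al. (1988). The use of torus automorphisms to obtain a spectral gap goes back to Margulis (1973) and Gabber and Galil (1981).

## 2. Preparation

Let $\mu$ be the uniform probability measure on $\mathbb S^p$. Let $\mathcal F$ be the set of strictly positive $C^\infty$ functions on $\mathbb S^p$, and let $\mathcal D=\{f\in\mathcal F:\int f\,d\mu=1\}$. When $f\in\mathcal D$ is fixed, we write $\nu=f\mu$. The inner product and norm of $L^2(\nu)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $L^2_0(\nu)$ is the subspace of functions with mean zero.

A scoring rule is a function $S:\mathbb S^p\times\mathcal F\to\mathbb R$ with $S(\cdot,f)\in L^2(\mu)$ for every $f$. A *smooth model through $f$* is a family $f_\theta\in\mathcal F$, defined for $\theta$ near $0\in\mathbb R^d$ and jointly smooth in $(\theta,z)$, that equals $f$ at $\theta=0$.

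**Definition 1** (*Homogeneity and propriety*). A rule is homogeneous if $S(z,cf)=S(z,f)$ for all $c>0$. It is proper if
$$D_S(g,f):=\int\{S(z,f)-S(z,g)\}\,g(z)\,d\mu(z)\ge0\qquad(f,g\in\mathcal D),$$
and strictly proper if, in addition, equality forces $f=g$.

**Definition 2** (*$k$-point rules*). A rule is $k$-point at $f$ if there are Borel maps $\tau_1,\dots,\tau_k:\mathbb S^p\to\mathbb S^p$ such that $S(z,g)=S(z,f)$ whenever $g\in\mathcal F$ agrees with $f$ in a neighbourhood of
$$N(z)=\{z,\tau_1z,\dots,\tau_kz\}.$$
It is a nonadaptive $k$-point rule if the same maps serve for all $f\in\mathcal F$.

The definition covers algorithms that choose each point from the values and derivatives already seen: take for $\tau_jz$ the points visited on input $(z,f)$. Local rules of any order, including those of Takasu et al. (2018), have $k=0$.

**Definition 3** (*Regularity*). A rule is regular at $f\in\mathcal D$ if there is a linear map $L:C^\infty(\mathbb S^p)\to L^2(\nu)$ with the following property. For every smooth model through $f$, the map $\theta\mapsto S(\cdot,f_\theta)\in L^2(\nu)$ is differentiable at $0$, with partial derivatives $-L(\partial_j\log f_\theta|_{\theta=0})$.

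**Assumption 1.** The rule $S$ is homogeneous, proper, and regular at $f$.

Homogeneity gives $L1=0$. For a smooth model through $f$, let $s_j$ be $\partial_j\log f_\theta|_{\theta=0}$ minus its mean, and put
$$\mathcal I=(\langle s_i,s_j\rangle),\qquad K=(\langle s_i,Ls_j\rangle),\qquad J=(\langle Ls_i,Ls_j\rangle).$$
We always assume that the Fisher information $\mathcal I$ is nonsingular. Under the usual conditions for M-estimation, the minimum score estimator has asymptotic variance $\Sigma=K^{-1}JK^{-1}$, and the maximum likelihood estimator has asymptotic variance $\mathcal I^{-1}$. Our efficiency statements concern these two matrices.

**Definition 4** (*Guaranteed efficiency*). With the convention $0/0=0$, let
$$\operatorname{eff}(S,f)=\inf_w\frac{\langle w,Lw\rangle^2}{\|w\|^2\,\|Lw\|^2},$$
where $w$ ranges over the nonzero smooth functions in $L^2_0(\nu)$.

The ratio is the efficiency $\mathcal I^{-1}/\Sigma$ in the exponential family $fe^{\theta w}$. Parts (ii) and (iii) of the next lemma, which are forms of the Kantorovich inequality, show that the guarantee extends to any number of parameters.

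**Lemma 1.** *Suppose that Assumption 1 holds, and let $0\le\omega<1$.*

*(i) $L$ is symmetric and nonnegative, and takes values in $L^2_0(\nu)$.*

*(ii) We have $\operatorname{eff}(S,f)\ge1-\omega^2$ if and only if, for some $c>0$, the operator $W=\mathrm{Id}-cL$ extends to a bounded self-adjoint operator whose norm on $L_0^2(\nu)$ is at most $\omega$.*

*(iii) If $\|w-cLw\|\le\omega\|w\|$ on the span of $s_1,\dots,s_d$ for some $c>0$, then $\Sigma\preceq(1-\omega^2)^{-1}\mathcal I^{-1}$.*

**Proof.** (i) Take smooth $v_1,v_2$ and put $f_\theta=f(1+\theta_1v_1+\theta_2v_2)$. Define
$$H(\theta)=\int S(z,f_\theta)f_\theta\,d\mu,\qquad \sigma_i(\theta)=\langle S(\cdot,f_\theta),v_i\rangle .$$
Propriety and homogeneity give $H(\theta')\le H(\theta)+\sigma(\theta)^\top(\theta'-\theta)$. So $H$ is concave with supergradient $\sigma$, and the integral of $\sigma$ along a segment is the increment of $H$.

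By regularity, $\sigma(\theta)=\sigma(0)-K'\theta+o(|\theta|)$ with $K'_{ij}=\langle v_i,Lv_j\rangle$. Integrating around the square $[0,\varepsilon]^2$ gives $\varepsilon^2(K'_{12}-K'_{21})=o(\varepsilon^2)$, so $K'$ is symmetric. Monotonicity of supergradients gives $K'\succeq0$. Finally, $\langle Lw,1\rangle=\langle w,L1\rangle=0$.

(iii) Rescaling $S$ and reparametrizing, we may take $c=1$ and $\mathcal I=\mathrm{Id}$. Put $\gamma=1-\omega^2$. The hypothesis gives $K\succeq(1-\omega)\mathrm{Id}$ and $J\preceq2K-\gamma\,\mathrm{Id}$. Therefore
$$\Sigma\preceq2K^{-1}-\gamma K^{-2}\preceq\gamma^{-1}\mathrm{Id}.$$

(ii) Sufficiency follows from (iii) with $d=1$. Conversely, suppose that $\operatorname{eff}(S,f)\ge1-\omega^2$. On any two-dimensional space of smooth centred functions, the form $\langle w,Lw\rangle$ has eigenvalues $0<a\le b$, with orthonormal eigenvectors $v_1,v_2$. For $w=\sqrt b\,v_1+\sqrt a\,v_2$,
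$$\|w\|^2=a+b,\qquad\langle w,Lw\rangle=2ab,\qquad\|Lw\|^2\ge ab(a+b).$$
Thus $1-\omega^2\le4ab/(a+b)^2$, that is, $b/a\le(1+\omega)/(1-\omega)$.

It follows that the infimum $a_0$ and supremum $b_0$ of $\langle w,Lw\rangle/\|w\|^2$ over smooth centred $w$ are positive and finite, and that $b_0/a_0$ obeys the same bound. With $c=2/(a_0+b_0)$ we obtain $|\langle w,Ww\rangle|\le\omega\|w\|^2$. Symmetry and the density of smooth functions complete the proof. ∎

## 3. Efficiency bounds

The following theorem is the upper half of our main result.

**Theorem 1.** *Suppose that Assumption 1 holds and that $S$ is $k$-point at $f$. Then $\operatorname{eff}(S,f)=0$ if $k\le2$, and*
$$\operatorname{eff}(S,f)\le\Big(1-\frac2k\Big)^2\qquad\text{if }k\ge3.$$

The maps $\tau_j$ need not be continuous, invertible or measure preserving, so we first extract a graph from them.

A *point system* is a map $z\mapsto N(z)$, where $N(z)$ is the set of values at $z$ of finitely many Borel maps. A bounded operator $P$ on $L^2(\nu)$ is *carried by* $N$ if $1_YP1_X=0$, as a product of operators, for all Borel sets $X,Y$ such that $N(z)\cap X=\emptyset$ for every $z\in Y$.

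If $P$ and $P'$ are carried by $N$ and $N'$, then $PP'$ is carried by the composition $z\mapsto\bigcup_{y\in N(z)}N'(y)$. Indeed, $P'1_X=1_{X'}P'1_X$ with $X'=\{y:N'(y)\cap X\ne\emptyset\}$.

**Lemma 2.** *Under the hypotheses of Theorem 1, suppose that $L$ is bounded, and extend it to $L^2(\nu)$. Then $L$ is carried by the system $N$ of Definition 2, and also by*
$$N^*(z)=\{y\in N(z):z\in N(y)\}.$$

**Proof.** Let $X$ be compact and let $w\in L^2(\nu)$ vanish outside $X$. Choose smooth $w_n\to w$ in $L^2(\nu)$, supported within distance $1/n$ of $X$. If the distance from $N(z)$ to $X$ exceeds $1/n$, then $S(z,fe^{\theta w_n})$ does not depend on $\theta$. Hence $Lw_n=0$ at almost every such $z$. Letting $n\to\infty$ gives $Lw=0$ almost everywhere on $\{z:N(z)\cap X=\emptyset\}$. Inner regularity extends this to Borel $X$, so $L$ is carried by $N$.

Let $\mathcal R=\{(z,y):y\in N(z)\}$, and let $\mathcal R^\top$ be its transpose. We have shown that $1_YL1_X=0$ if $Y\times X$ misses $\mathcal R$. By self-adjointness, the same holds if $Y\times X$ misses $\mathcal R^\top$.

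Suppose now that $Y\times X$ misses $\mathcal R\cap\mathcal R^\top$. By Lusin's theorem and boundedness of $L$, it suffices to treat compact $X,Y$ on which all the $\tau_j$ are continuous. Then $\mathcal R$ and $\mathcal R^\top$ meet $Y\times X$ in disjoint compact sets. Partition $X$ and $Y$ into finitely many Borel pieces of sufficiently small diameter. Each product of pieces misses $\mathcal R$ or $\mathcal R^\top$. Summing over the products gives $1_YL1_X=0$.

Finally, $N^*$ is a point system: replace $\tau_jz$ by $z$ whenever $z\notin N(\tau_jz)$. ∎

**Lemma 3.** *Let $P$ be a bounded self-adjoint operator carried by a point system $N$. Suppose that $P1=1$ and that the norm of $P$ on $L^2_0(\nu)$ is at most $\rho$. Then, for Borel sets $X,Y$,*
$$\langle P1_X,1_Y\rangle\le\rho\sqrt{\nu(X)\,\Delta},\qquad \Delta=\int_Y\#\{N(z)\cap X\}\,d\nu(z).$$

**Proof.** Since $\nu$ has no atoms, we can partition $X$ into sets $X_1,\dots,X_m$ of equal measure. Put $Y_i=\{z\in Y:N(z)\cap X_i\neq\emptyset\}$, so that $\sum_i\nu(Y_i)\le\Delta$. Then
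$$\langle P1_X,1_Y\rangle=\sum_i\langle P1_{X_i},1_{Y_i}\rangle\le\sum_i\Big\{\nu(X_i)\nu(Y_i)+\rho\sqrt{\nu(X_i)\nu(Y_i)}\Big\}\le\frac\Delta m+\rho\sqrt{\nu(X)\Delta}.$$
Let $m\to\infty$. ∎

**Proof of Theorem 1.** By adding identity maps we may assume $k\ge2$. Suppose that $\operatorname{eff}(S,f)=1-\omega^2>0$, and take $W$ from Lemma 1. Then $W1=1$, and $W$ is carried by $N^*$. Lemma 3 with $P=W$ and $X=Y=\mathbb S^p$ shows that $\omega>0$.

Let $T_n$ be the Chebyshev polynomial of degree $n$, and put $P=T_n(W/\omega)/T_n(1/\omega)$. Then $P1=1$, and the norm of $P$ on $L_0^2(\nu)$ is at most $1/T_n(1/\omega)$. Moreover, $P$ is carried by the $n$-fold composition $N^*_n$ of $N^*$. Lemma 3 with $X=Y=\mathbb S^p$ gives $T_n(1/\omega)^2\le\max_z\#N_n^*(z)$.

Write $1/\omega=(x+x^{-1})/2$ with $x>1$. Since $T_n(1/\omega)\ge x^n/2$,
$$x^{2n}\le4\max_z\#N^*_n(z).\tag{1}$$
The relation $y\in N^*(z)$ is symmetric, so $N^*_n(z)$ is a ball of radius $n$ in an undirected graph of degree at most $k$. Hence
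$$\#N_n^*(z)\le1+k\sum_{i=0}^{n-1}(k-1)^i\le(2n+1)(k-1)^n.$$
Letting $n\to\infty$ in (1) gives $x^2\le k-1$. This is impossible for $k=2$. For $k\ge3$ it gives $\omega\ge2\sqrt{k-1}/k$, and so $1-\omega^2\le(1-2/k)^2$. ∎

If one nonadaptive rule must serve for many densities, the loss also grows with their concentration.

**Theorem 2.** *Let $B\ge1$. For each large $k$, let $S_k$ be a nonadaptive $k$-point rule satisfying Assumption 1 at every $f\in\mathcal D$. Then*
$$\sup_{f\in\mathcal D,\ f\le B}\ \limsup_{k\to\infty}\ k\{1-\operatorname{eff}(S_k,f)\}\ge\max\{4,B\}.$$

**Proof.** The bound $4$ follows from Theorem 1.

Fix $m\ge2$ and $\varepsilon\in(0,1)$, and put $M=\lfloor Bm\rfloor$. Partition the sphere into Borel sets $C_1,\dots,C_M$ of measure $1/M$. For each set $E$ of $m$ indices, smooth the density $(M/m)\sum_{i\in E}1_{C_i}$ by the heat kernel for a short time. This gives $f_E\in\mathcal D$ with $f_E\le M/m\le B$ and $\int_{C_i}f_E\,d\mu\ge(1-\varepsilon)/m$ for all $i\in E$.

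For the point system $N$ of $S_k$, put $n_{ji}=\int_{C_j}\#\{N(z)\cap C_i\}\,d\mu$. The sum of $n_{ji}$ over all pairs $j\ne i$ is at most $k$. Averaging over $E$ and $i\in E$, we find a pair $(E,i)$ with
$$\sum_{j\in E\setminus\{i\}}n_{ji}\le\frac{(m-1)k}{M(M-1)}\le\frac{mk}{M^2}.$$
Take $f=f_E$, $X=C_i$ and $Y=\bigcup_{j\in E\setminus\{i\}}C_j$. The quantity $\Delta$ of Lemma 3 is then at most $k/M$.

Write $\operatorname{eff}(S_k,f_E)=1-\omega^2$. If $\omega<1$, Lemmas 1–3 give
$$\nu(X)\nu(Y)-\omega\sqrt{\nu(X)\nu(Y)}\le\langle W1_X,1_Y\rangle\le\omega\sqrt{\nu(X)k/M}.$$
Consequently
$$\omega\big(1+\sqrt{k/M}\big)\ge\sqrt{\nu(X)}\,\nu(Y)\ge(1-\varepsilon)^{3/2}(1-1/m)\,m^{-1/2},$$
and this also holds if $\omega=1$.

One of the finitely many sets $E$ is selected for infinitely many $k$. For its density, the limit superior in the theorem is at least $(1-\varepsilon)^3(1-1/m)^2M/m$. Let $\varepsilon\to0$ and $m\to\infty$. ∎

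## 4. Proposed scoring rules

In this section we construct a rule that attains the bound of Theorem 1, and then rules that match Theorem 2 within a factor of four.

Both constructions use the following maps of the torus $\mathbb T^2=\mathbb R^2/\mathbb Z^2$. For $j=1,2,\dots$, put
$$\Gamma_j=\begin{pmatrix}4j+1&-4j(2j+1)\\2&-(4j+1)\end{pmatrix},\qquad\alpha_j(y)=\Gamma_j^\top y\bmod\mathbb Z^2,\qquad U_ju=u\circ\alpha_j.$$
Since $\Gamma_j^2=\mathrm{Id}$, each $\alpha_j$ is an involution preserving Lebesgue measure. In the next lemma, norms are those of $L^2_0(\mathbb T^2)$. The constant in (i) is that of Kesten (1959), and the splitting used for (ii) is that of Haagerup and Pisier (1993).

**Lemma 4.** *(i) For $k\ge2$, $\|U_1+\dots+U_k\|\le2\sqrt{k-1}$.*

*(ii) Let the indices $j(i,l)$, $1\le i\le M$, $1\le l\le r$, be distinct. For $c_i>0$ and $u_i\in L^2_0(\mathbb T^2)$,*
$$\sum_{l}\Big\|\sum_{i}c_iU_{j(i,l)}u_i\Big\|^2\le\Big\{\Big(\sum_ic_i^2\Big)^{1/2}+\sqrt r\,\max_ic_i\Big\}^2\sum_i\|u_i\|^2.$$

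**Proof.** Fourier series identify $L_0^2(\mathbb T^2)$ with $\ell^2(\mathbb Z^2\setminus\{0\})$, where $U_j$ permutes the frequencies by $v\mapsto\Gamma_jv$. This map interchanges the linear forms $v_2$ and $2v_1-(4j+1)v_2$. Hence at least one of $v$ and $\Gamma_jv$ belongs to
$$\Omega_j=\{v\ne0:|2v_1-(4j+1)v_2|\le|v_2|\}.$$
The sets $\Omega_j$ are disjoint, because $v\in\Omega_j$ means that $v_2\ne0$ and $v_1/v_2\in[2j,2j+1]$.

(i) Put $c=\sqrt{k-1}$. Let $m_j(v)=c$ on $\Omega_j$ and $m_j(v)=1/c$ elsewhere. Since $m_j(v)m_j(\Gamma_jv)\ge1$,
$$2|\hat u(v)\hat u(\Gamma_jv)|\le m_j(v)|\hat u(v)|^2+m_j(\Gamma_jv)|\hat u(\Gamma_jv)|^2.$$
Thus $|\langle u,U_ju\rangle|\le\sum_vm_j(v)|\hat u(v)|^2$. The claim follows from $\sum_{j\le k}m_j(v)\le c+(k-1)/c=2c$ and self-adjointness.

(ii) Let $\Pi_j$ be the projection onto the frequencies in $\Omega_j$. Then $U_j=\Pi_jU_j+(\mathrm{Id}-\Pi_j)U_j\Pi_j$. The first terms have mutually orthogonal ranges, so on their own they give at most $r\max_ic_i^2\sum_i\|u_i\|^2$. By the Cauchy–Schwarz inequality, the second terms give at most
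$$\Big(\sum_ic_i^2\Big)\sum_{i,l}\|\Pi_{j(i,l)}u_i\|^2\le\Big(\sum_ic_i^2\Big)\sum_i\|u_i\|^2.$$
The triangle inequality completes the proof. ∎

To move these maps to the sphere, we use the isomorphism theorem: any two atomless standard Borel probability spaces are related by a measure-preserving Borel isomorphism (Kechris, 1995, Theorem 17.41). For $(\mathbb S^2,\mu)$ and $\mathbb T^2$, rescaled height and longitude give such a map up to null sets.

### 4.1. A rule attaining the bound

Fix a reference density $f_*\in\mathcal D$ and put $\nu_*=f_*\mu$. Let $\tau_1,\dots,\tau_k$ be Borel bijections preserving $\nu_*$, such that inversion permutes the list. Define
$$S(z,f)=\sum_{j=1}^k\log\Big(1+\frac{h(\tau_jz)}{h(z)}\Big),\qquad h=f/f_*,\tag{2}$$
and put $Aw=k^{-1}\sum_jw\circ\tau_j$. The rule (2) is homogeneous, nonadaptive $k$-point and convex in $\log f$. It is regular at every density, by Taylor's theorem applied uniformly in $z$.

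**Lemma 5.** *Suppose that $A\preceq\lambda\,\mathrm{Id}$ on $L^2_0(\nu_*)$ for some $\lambda<1$. Then (2) is strictly proper, and $\operatorname{eff}(S,f)>0$ for all $f\in\mathcal D$. At $f_*$ we have $L=(k/2)(\mathrm{Id}-A)$.*

**Proof.** Let $f,g\in\mathcal D$ and $h'=g/f_*$. Pairing each map with its inverse gives
$$D_S(g,f)=\frac12\sum_j\int(h'+h'\circ\tau_j)\ \operatorname{kl}\Big(\frac{h'}{h'+h'\circ\tau_j},\frac h{h+h\circ\tau_j}\Big)\,d\nu_*,$$
where $\operatorname{kl}$ is the Kullback–Leibler divergence between Bernoulli laws. This is nonnegative. If it vanishes, then $A(g/f)=g/f$, so $g/f$ is constant.

Differentiation gives
$$Lw=\sum_j\frac{h\circ\tau_j}{h+h\circ\tau_j}(w-w\circ\tau_j),\qquad\langle w,Lw\rangle=\frac12\sum_j\int\frac{h\cdot(h\circ\tau_j)}{h+h\circ\tau_j}(w-w\circ\tau_j)^2\,d\nu_*.$$
The function $h$ is bounded above and away from zero. The quantity $\frac12\sum_j\int(w-w\circ\tau_j)^2d\nu_*$ lies between $k(1-\lambda)$ and $2k$ times $\operatorname{Var}_{\nu_*}w$. So $\langle w,Lw\rangle/\operatorname{Var}_\nu w$ is bounded above and away from zero, and Lemma 1(ii) applies. ∎

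**Theorem 3.** *For every $p\ge1$, $k\ge3$ and $f_*\in\mathcal D$, there is a strictly proper rule of the form (2) such that*
$$\operatorname{eff}(S,f_*)=\Big(1-\frac2k\Big)^2$$
*and $\operatorname{eff}(S,f)>0$ for all $f\in\mathcal D$. If $p=2$, $f_*=1$, and $k-1$ is a prime congruent to $1$ modulo $4$, the maps can be taken to be rotations.*

**Proof.** Take a measure-preserving Borel isomorphism $\varphi:\mathbb T^2\to(\mathbb S^p,\nu_*)$, and put $\tau_j=\varphi\circ\alpha_j\circ\varphi^{-1}$. By Lemma 4(i), the norm of $A$ on $L^2_0(\nu_*)$ is at most $2\sqrt{k-1}/k<1$. Lemma 5 applies, and Lemma 1(ii) with $W=A$ gives $\operatorname{eff}(S,f_*)\ge(1-2/k)^2$. Theorem 1 gives equality.

For the last claim we use a theorem of Lubotzky et al. (1986). For every prime $q\equiv1\pmod4$ there are $q+1$ rotations of $\mathbb S^2$, closed under inversion, whose averaging operator has norm at most $2\sqrt q/(q+1)$ on $L_0^2(\mu)$. The same argument applies to them. ∎

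For $q=5$, these are the rotations through $\pm\arccos(-3/5)$ about the three coordinate axes. The rule $\sum_{j=1}^6\log\{1+f(\tau_jz)/f(z)\}$ therefore has efficiency at least $4/9$ at the uniform density in every smooth model on $\mathbb S^2$. No six-point rule satisfying Assumption 1 guarantees more.

### 4.2. Rules that are nearly efficient at every density

The rule of Theorem 3 is tuned to $f_*$. We now remove this dependence.

Let $r,M\ge5$. Partition $\mathbb S^p$ into Borel cells $C_1,\dots,C_M$ of measure $1/M$ and diameter at most $c_pM^{-1/p}$. Such partitions exist for every $M$, with $c_p$ depending only on $p$ (Leopardi, 2009). Let $\varphi_i:\mathbb T^2\to C_i$ be a Borel isomorphism carrying Lebesgue measure to the uniform probability on $C_i$. Put $\psi_{il}=\varphi_i\circ\alpha_{j(i,l)}$, where $j(i,l)=(l-1)M+i$.

For each $l=1,\dots,r$, the blocks $\{\psi_{1l}(y),\dots,\psi_{Ml}(y)\}$, $y\in\mathbb T^2$, partition the sphere. Every block has one point in each cell. Let $\mathcal B_l(z)$ be the block containing $z$, and define
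$$S_{r,M}(z,f)=-\log f(z)+\frac1r\sum_{l=1}^r\log\Big\{\frac1M\sum_{x\in\mathcal B_l(z)}f(x)\Big\}.\tag{3}$$
This rule is homogeneous, nonadaptive $r(M-1)$-point, convex in $\log f$, and regular at every density.

Let $\mathcal D(B,\eta)$ be the set of $f\in\mathcal D$ such that $f\le B$ and $\log f$ oscillates by at most $\eta$ on each cell. Write $\operatorname{KL}(g,f)=\int g\log(g/f)$, and put
$$\delta=e^{2\eta}\Big(\frac1{\sqrt r}+\sqrt{\frac BM}\Big)^2.$$

**Theorem 4.** *The rule (3) is strictly proper and has the following properties.*

*(i) If $\delta<1$, then for all $f,g\in\mathcal D(B,\eta)$,*
$$\operatorname{eff}(S_{r,M},f)\ge1-\Big(\frac\delta{2-\delta}\Big)^2,\qquad(1-\delta)\operatorname{KL}(g,f)\le D_{S_{r,M}}(g,f)\le\operatorname{KL}(g,f).$$

*(ii) Fix $B\ge1$. For $k\ge25B$, let $S_k$ be the $k$-point rule (3) with $r=\lfloor\sqrt{k/B}\rfloor$ and $M=\lfloor\sqrt{kB}\rfloor$. For every $f\in\mathcal D$ with $f\le B$,*
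$$\limsup_{k\to\infty}k\{1-\operatorname{eff}(S_k,f)\}\le4B.$$
*In each fixed smooth model through such an $f$, we have $\Sigma\preceq\{1+O(k^{-1-1/p})\}\mathcal I^{-1}$.*

**Proof.** Put $R_lu=M^{-1}\sum_iu\circ\psi_{il}$. If $Z$ has density $f$, then the label $y\in\mathbb T^2$ of $\mathcal B_l(Z)$ has density $R_lf$.

*Step 1: a contraction inequality.* We claim that, for $f\in\mathcal D(B,\eta)$ and $u\in L^2_0(\mu)$,
$$\frac1r\sum_l\int_{\mathbb T^2}\frac{(R_lu)^2}{R_lf}\,dy\le\delta\int\frac{u^2}f\,d\mu.\tag{4}$$
Let $c_i^2=\inf_{C_i}f$. Then $c_i^2\le B$ and $e^{-\eta}\le M^{-1}\sum_ic_i^2\le1$. In particular $R_lf\ge e^{-\eta}$.

Let $\bar u$ be the function that equals the mean of $u$ on each cell, and put $u_i=c_i^{-1}(u-\bar u)\circ\varphi_i\in L^2_0(\mathbb T^2)$. Since $R_l\bar u=\int u\,d\mu=0$,
$$R_lu=\frac1M\sum_ic_iU_{j(i,l)}u_i,\qquad\sum_i\int u_i^2\,dy\le Me^\eta\int\frac{u^2}f\,d\mu.$$
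By Lemma 4(ii), the left side of (4) is at most
$$\frac{e^\eta}{rM^2}\big(\sqrt M+\sqrt{rB}\big)^2Me^\eta\int\frac{u^2}f\,d\mu,$$
which is the right side.

*Step 2: the divergence.* From (3),
$$D_{S_{r,M}}(g,f)=\frac1r\sum_l\{\operatorname{KL}(g,f)-\operatorname{KL}(R_lg,R_lf)\}.\tag{5}$$
Each summand is the mean divergence between the conditional laws on a block, so it is nonnegative.

If (5) vanishes, then $u=g/f-\int(g/f)\,d\mu$ is constant on almost every block, for every $l$. Hence $\int(R_lu)^2dy=\int u^2d\mu$. Apply (4) to the uniform density, with $B=1$ and $\eta=0$, so that $\delta\le4/5$. This gives $u=0$, and strict propriety follows.

The set $\mathcal D(B,\eta)$ is convex, and Taylor's formula gives
$$\operatorname{KL}(g,f)=\int_0^1(1-t)\int\frac{(g-f)^2}{(1-t)f+tg}\,d\mu\,dt.$$
The same identity holds for $R_lg$ and $R_lf$. Applying (4) for each $t$ yields $r^{-1}\sum_l\operatorname{KL}(R_lg,R_lf)\le\delta\operatorname{KL}(g,f)$. With (5), this proves the divergence bounds in (i).

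*Step 3: efficiency.* Differentiating (3) gives $L=\mathrm{Id}-\mathcal E$, where $\mathcal E$ is the average over $l$ of the conditional expectations under $\nu$ given the $l$th block. For $w\in L_0^2(\nu)$, the quantity $\langle w,\mathcal Ew\rangle$ is the left side of (4) with $u=fw$. Therefore
$$0\preceq\mathcal E\preceq\delta\,\mathrm{Id}\quad\text{on }L^2_0(\nu).$$
Lemma 1(ii), with $c=2/(2-\delta)$ and $\omega=\delta/(2-\delta)$, completes the proof of (i).

In (ii) the diameters of the cells tend to zero, so we may take $\eta\to0$. Then $\delta=(4+o(1))\sqrt{B/k}$, and (i) gives the first claim.

For the second, let $w$ lie in the span of $s_1,\dots,s_d$ and put $u=fw$. By smoothness, $\sup|u-\bar u|\le CM^{-1/p}\|w\|$, with $C$ depending only on the model. Applying (4) to $u-\bar u$ gives $\langle w,\mathcal Ew\rangle=O(\delta M^{-2/p})\|w\|^2$. Hence
$$\|w-Lw\|^2=\|\mathcal Ew\|^2\le\delta\langle w,\mathcal Ew\rangle=O(k^{-1-1/p})\|w\|^2,$$
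and Lemma 1(iii) applies. ∎

**Corollary 1.** *For $\Lambda\ge0$ and $0<\varepsilon<1$, there is a rule of the form (3) with $k\le C(p)(1+\Lambda)^p/\varepsilon$ whose guaranteed efficiency is at least $1-\varepsilon$ at every $f\in\mathcal D$ for which $\log f$ is $\Lambda$-Lipschitz. This includes all Fisher–Bingham densities $f\propto\exp(b^\top z+z^\top\Theta z)$ with $|b|+2\|\Theta\|_{\mathrm{op}}\le\Lambda$.*

**Proof.** Such an $f$ is at least $e^{-1}\max f$ on a cap of radius $1/(1+\Lambda)$. Hence $f\le B:=C'(p)(1+\Lambda)^p$, and we may take $C'(p)\ge\max\{1,c_p^p\}$. Put $r=\lceil30/\sqrt\varepsilon\rceil$ and $M=\lceil Br\rceil$. Then $f\in\mathcal D(B,1)$ and $\delta\le4e^2/r\le\sqrt\varepsilon$. Apply Theorem 4(i). ∎

**Remark 1.** In a smooth model, the losses (2) and (3) are smooth in $\theta$, with derivatives locally bounded uniformly in $z$. Suppose that the model is identifiable, the parameter set is compact, and the true parameter is interior. For the rules of Theorems 3 and 4, the minimum score estimator is then consistent. When the guaranteed efficiency is positive, it is asymptotically normal with variance $\Sigma$ (van der Vaart, 1998, Theorems 5.7 and 5.23). Here $k$ stays fixed as $n\to\infty$.

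## 5. Orthogonal invariance

Let $G$ be a closed subgroup of $O(p+1)$. A rule is *$G$-invariant* if $S(Vz,f\circ V^\top)=S(z,f)$ for all $V\in G$. The case $G=O(p+1)$ is the orthogonal invariance of Takasu et al. (2018). The next theorem explains why the rules of Section 4 lack this property.

**Theorem 5.** *(i) Let $G$ act transitively on $\mathbb S^p$. Let $S$ be a $G$-invariant nonadaptive $k$-point rule satisfying Assumption 1 at some $f\in\mathcal D$. If $\operatorname{eff}(S,f)>0$, then $p=3$ and $\dim G=3$. In particular, if $G=O(p+1)$ or $SO(p+1)$, then $\operatorname{eff}(S,f)=0$ for every $p$ and $k$.*

*(ii) On $\mathbb S^3$ there is a strictly proper rule of the form (2) that is invariant under left multiplication by unit quaternions and has $\operatorname{eff}(S,f)>0$ for all $f\in\mathcal D$.*

**Proof.** (i) Call a finite set $F$ *determining at $z$* if $S(z,g)=S(z,g')$ whenever $g,g'\in\mathcal F$ agree near $F$.

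The intersection of two determining sets $F,F'$ is determining. To see this, suppose that $g=g'$ near $F\cap F'$. Take a smooth $\chi$ with values in $[0,1]$ that equals $1$ near $F\setminus F'$ and $0$ near $F'\setminus F$. Then $\chi g+(1-\chi)g'$ agrees with $g$ near $F$ and with $g'$ near $F'$, so $S(z,g)=S(z,g')$.

There is therefore a smallest determining set $F(z)$, and invariance gives $F(Vz)=VF(z)$. Using a Borel section of $G\to\mathbb S^p$, we see that $N(z)=F(z)\cup\{z\}$ is a point system satisfying Definition 2. Suppose that $\operatorname{eff}(S,f)>0$. By Lemmas 1 and 2, $L$ is bounded, is carried by $N$, and is injective on $L_0^2(\nu)$.

Suppose first that $\dim G>p$. The identity component $H_z$ of the stabilizer of $z$ is then nontrivial. It is connected and permutes the finite set $N(z)$, so it fixes each $y\in N(z)$. Thus $H_z\subset H_y$. These are connected Lie groups of the same dimension, so they are equal.

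Let $Q(z)$ be the orthogonal projection onto the subspace of $\mathbb R^{p+1}$ fixed by $H_z$. The map $Q$ is constant on each $N(z)$. It is continuous, because $Q(Vz)=VQ(z)V^\top$. It is not constant on the sphere, because $Q(z)z=z$ and $Q(z)\ne\mathrm{Id}$ for all $z$.

A suitable superlevel set $X$ of an entry of $Q$ therefore satisfies $0<\nu(X)<1$, and each $N(z)$ lies entirely in $X$ or entirely in its complement. Hence $L1_X=0$ almost everywhere outside $X$, and $L1_X=-L1_{X^c}=0$ almost everywhere on $X$. This contradicts injectivity.

Thus $\dim G=p$. If $p=1$, then $G\supset SO(2)$, and the sets $N(z)$ are translates of one set of at most $k+1$ angles. Since translations commute, $\#N_n^*(z)\le(n+1)^k$. This contradicts (1) for large $n$.

If $p\ge2$, the identity component of $G$ covers the simply connected space $\mathbb S^p$, so it is diffeomorphic to $\mathbb S^p$. The only sphere of dimension at least two that is a Lie group is $\mathbb S^3$ (Samelson, 1940). The last assertion of (i) follows because $\dim SO(4)=6$.

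(ii) Identify $\mathbb S^3$ with $SU(2)$. By Drinfeld (1984), there is a finite subset of $SU(2)$, closed under inversion, whose averaging operator on $L^2_0(\mu)$ has spectrum bounded away from $1$. Take $f_*=1$ in (2), and let the $\tau_j$ be the right multiplications by its elements. They commute with all left multiplications, and Lemma 5 applies. ∎

## 6. Discussion

The guaranteed efficiency is a worst case over all smooth models. A rule with guarantee zero can still perform well in a particular model, so our results are consistent with the experiments of Takasu et al. (2018). They show that no regular member of that class, and no regular homogeneous proper local rule of higher order, has efficiency bounded away from zero over all models.

The bounds concern scoring rules in the usual sense, namely fixed functions of one observation and a density. They do not apply to estimators that use a pilot density estimate (Uehara et al., 2020) or auxiliary random numbers. For example, ranking noise-contrastive estimation with $k$ independent uniform points has efficiency $k/(k+1)$ at the uniform density. For large $k$, the optimal loss of a deterministic rule is four times as large.

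The constant in Theorem 1 is exact at every density. For one nonadaptive sequence serving all densities bounded by $B$, the best constant is exactly $4$ when $B=1$. For $B>1$ we have only shown that it lies between $\max\{4,B\}$ and $4B$.
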